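# The complexity of subsmooth infinite and semi-infinite optimization problems with weak sharp minima

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast a weak sharp minimum can be computed from local information in an arbitrary infinite dimensional Banach space $X$. Let $q_X$ be the infimum of the power types of the equivalent uniformly convex norms on $X$, and let $\kappa$ be the ratio of the Lipschitz constant to the sharpness constant. If $q_X<\infty$, then restarted mirror descent, started near a weak sharp minimum of a subsmooth, locally Lipschitz problem, reaches relative accuracy $\varepsilon$ in $\kappa^{q_X+o(1)}\log(2/\varepsilon)$ steps. Conversely, for $\kappa>128$, every randomized local method needs $(\kappa/128)^{q_X}\log_2(1/\varepsilon)$ steps on some convex problem with a sharp minimum. Thus weak sharpness guarantees that linear convergence is attainable exactly when $X$ is superreflexive. We also show that mirror descent has the optimal exponent for Lipschitz convex minimization over the unit ball of every infinite dimensional superreflexive space, and we find the optimal dimension-free exponent for semi-infinite problems.

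**Keywords** Subsmoothness · Infinite optimization · Weak sharp minima · Oracle complexity · Mirror descent · Superreflexivity

**Mathematics Subject Classification** 90C34 · 90C48 · 90C60 · 46B20 · 49J52

## 1 Introduction

A system of infinitely many inequalities $\phi_y(x)\le 0$, $y\in Y$, is usually studied through the function
$$\Phi(x):=\sup\{\phi_y(x):y\in Y\}.$$
Zheng and Ng [25] computed its subdifferential for subsmooth families and applied the result to the problem
$$\min f(x)\quad\text{subject to }\phi_y(x)\le0\ \ \forall y\in Y\ \text{ and } x\in A. \tag{OP}$$
We keep their framework:

- $X$ is a real Banach space with dual $X^*$, closed unit ball $B_X$ and open balls $B(x,r)$;
- $Y$ is compact and $(x,y)\mapsto\phi_y(x)$ is continuous on $X\times Y$;
- $f$ is proper and lower semicontinuous, and $A\subset X$ is closed.

For a feasible point $\bar x$, let $S$ be the set of feasible points at which $f$ equals $f(\bar x)$, and put
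$$\theta(x):=f(x)-f(\bar x)+[\Phi(x)]_++d(x,A).$$
The point $\bar x$ is a *weak sharp minimum* if, for some $\eta>0$,
$$\eta\,d(x,S)\le\theta(x)\quad\text{for all }x\text{ near }\bar x. \tag{WM}$$
It is a *sharp minimum* if it is also isolated in $S$. In [25] these properties are related to multiplier conditions in every Banach space.

The main motivation for these notions, in [25] as in [5], is the convergence of algorithms. In Euclidean spaces they give linear convergence of subgradient methods for convex [13,19] and weakly convex [8] functions. Restarted mirror descent does the same in $\ell_p$ and Schatten norms [10]. In finite dimensions superlinear convergence is possible under semismoothness [6]. Lower bounds for Euclidean subgradient methods under error bounds are given in [22]. We ask what rate (WM) guarantees in the generality of [25].

The obstacle is the lower bound, even for convex problems without sharpness. Nemirovski and Yudin [16] settled the $\ell_p$ spaces, and [4,9,23] treat randomized and parallel methods. For general spaces, Srebro, Sridharan and Tewari [20] proved that mirror descent is nearly optimal in *online* optimization, where an adversary changes the function at each step. The rate there is governed by the martingale type of $X^*$. For minimizing one fixed function, the general lower bounds known to us are governed by the Rademacher type of $X^*$ [21]. The two notions give the same exponent in classical spaces, but not in all superreflexive spaces [18]. The gap can even be infinite. If $X$ is the dual of James' nonreflexive space of type 2 [14], those lower bounds are no stronger than in Hilbert space, while the theory of mirror descent gives no rate.

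We close this gap. Let $q_X\in[2,\infty]$ be the infimum of those $q\ge2$ for which $X$ has an equivalent norm with modulus of convexity of power type $q$. Let $N_X(\kappa,\varepsilon)$ be the number of local queries that the best randomized method needs to solve, to accuracy $\varepsilon$, the convex problems having a sharp minimum in $B_X$ and condition number $\kappa$ (see Sect. 2). For infinite dimensional $X$, $\kappa>128$ and $0<\varepsilon<1$, we prove
$$\Big(\frac{\kappa}{128}\Big)^{q_X}\log_2\frac1\varepsilon\ \le\ N_X(\kappa,\varepsilon)\ \le\ C_{X,q}\,\kappa^{q}\log_2\frac2\varepsilon . \tag{1.1}$$
The upper bound holds for every finite $q>q_X$, and for $q=q_X$ when the infimum is attained. It also holds locally for (OP) under (WM), when the data are subsmooth and locally Lipschitz. If $q_X=\infty$, every method is arbitrarily slow on some instance of fixed condition number. Without sharpness, we show that the minimax error of $n$ queries for 1-Lipschitz convex functions on $B_X$ is at least $n^{-1/q_X}$.

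The upper bounds adapt known techniques. The new ingredient is a dichotomy, proved in Sect. 3: a Banach space either has a good uniformly convex function, or carries a random sequence of functionals that have a common direction of increase and cannot be anticipated from their predecessors. In Sect. 4 we derive (1.1). Section 5 treats families of finite dimensional spaces. Throughout, we count queries and not arithmetic operations.

## 2 Preliminaries

We write $\partial$, $N(A,\cdot)$ and $\theta^\circ$ for the Clarke subdifferential, normal cone and directional derivative [7]. Following [25], the family $\{\phi_y\}$ is *subsmooth* at $\bar x$ if for every $\varepsilon>0$ there is $\rho>0$ such that
$$\langle v^*,x-v\rangle\le\phi_y(x)-\phi_y(v)+\varepsilon\|x-v\| \tag{2.1}$$
for all $x,v\in B(\bar x,\rho)$, $y\in Y$ and $v^*\in\partial\phi_y(v)$. A single function is treated as a one-element family. The set $A$ is subsmooth at $\bar x$ [1] if, with the same quantifiers,
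$$\langle v^*,x-v\rangle\le\varepsilon\|x-v\|\quad\forall x,v\in A\cap B(\bar x,\rho),\ v^*\in N(A,v)\cap B_{X^*}. \tag{2.2}$$
We use the following case of the approximate projection theorem [24, Theorem 3.1].

**Lemma 2.1** *If $A$ is closed and nonempty and $b\notin A$, there exist $v\in A$ and $v^*\in N(A,v)$ with $\|v^*\|=1$ and $\frac12\|b-v\|<\min\{d(b,A),\langle v^*,b-v\rangle\}$.*

For $q\ge2$ and $c>0$, call $X$ *$(q,c)$-convex* if there is a lower semicontinuous convex function $\psi:B_X\to[0,1]$ with
$$\psi(x)+\psi(u)-2\psi\Big(\frac{x+u}2\Big)\ge c\|x-u\|^q\quad\forall x,u\in B_X. \tag{2.3}$$
Call $X$ *$q$-convex* if this holds for some $c$.

This is equivalent to the existence of an equivalent norm with modulus of convexity of power type $q$. A multiple of the $q$th power of such a norm satisfies (2.3) [3,17]. Conversely, given $\psi$, the function $\chi(x)=\psi(x)+\psi(-x)-2\psi(0)$ is even, convex, Lipschitz on $\frac12B_X$, and at least $c\|2x\|^q$. The set $\{\chi\le c2^{-q}\}\subset\frac14B_X$ is therefore the unit ball of an equivalent norm. By (2.3), it contains a ball of radius proportional to $\|x-u\|^q$ around the midpoint of any two of its points $x,u$.

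Thus $q_X=\inf\{q\ge2: X\text{ is }q\text{-convex}\}$. By the theorems of Enflo and Pisier (see [17]), $q_X<\infty$ if and only if $X$ is superreflexive. For infinite dimensional $L_p$ and Schatten spaces with $1<p<\infty$, the infimum is attained at $\max\{2,p\}$ (see [2]).

Let $\omega_1,\omega_2,\dots$ be independent uniform signs. By a *dyadic martingale* we mean a process
$$M_t=\sum_{i\le t}\omega_i\,x_i^*(\omega_1,\dots,\omega_{i-1}),\qquad x_i^*(\cdot)\in B_{X^*}.$$
Let $R(T)$ be the supremum of $\mathbb E\|M_T\|$ over all such processes. Then $R$ is nondecreasing and $R(1)\le1$. The next lemma is an instance of the classical energy inequality.

**Lemma 2.2** *Every dyadic martingale satisfies $\mathbb E\|M_T\|^2\le4R(T)^2+2T$.*

*Proof* Put $Z_t=\|M_t\|$ and $\alpha_t=\mathbb E[Z_t-Z_{t-1}\mid\omega_1,\dots,\omega_{t-1}]\ge0$. The conditional expectation of $Z_T-Z_{t-1}$ given $\omega_1,\dots,\omega_{t-1}$ is at most $R(T)$. Hence
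$$\mathbb E\Big(\sum_t\alpha_t\Big)^2\le2\sum_t\mathbb E\Big[\alpha_t\sum_{i\ge t}\alpha_i\Big]=2\sum_t\mathbb E[\alpha_t(Z_T-Z_{t-1})]\le2R(T)^2 .$$
Moreover, $Z_T-\sum_t\alpha_t$ is a sum of $T$ orthogonal variables with second moments at most 1. The claim follows. ∎

The next lemma is essentially due to Pisier [17] (see also [20]). We include a proof because the uniformity of the constant matters.

**Lemma 2.3** *Let $2\le s<q$ and $C\ge1$. If $R(T)\le CT^{1-1/s}$ for all $T$, then $X$ is $(q,c)$-convex with $c$ depending only on $C,s,q$.*

*Proof* Let $V_t(x^*)=\sup\mathbb E\|x^*+M_t\|$, the supremum being over dyadic martingales, with $V_0=\|\cdot\|$. Then $\|x^*\|\le V_t(x^*)\le\|x^*\|+R(t)$. Using $z^*\in B_{X^*}$ as a first increment gives
$$V_t(x^*+z^*)+V_t(x^*-z^*)\le2V_{t+1}(x^*).$$
So $W_T:=\frac1T\sum_{t=0}^{T-1}V_t$ satisfies
$$W_T(x^*+z^*)+W_T(x^*-z^*)\le2W_T(x^*)+2R(T)/T .$$
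The function $\psi_T(x):=R(T)+\sup_{x^*}\{\langle x^*,x\rangle-W_T(x^*)\}$ is convex and lower semicontinuous, and maps $B_X$ into $[0,R(T)]$. Test $\psi_T(x)$ with $x^*+z^*$ and $\psi_T(u)$ with $x^*-z^*$, and take suprema over $x^*$ and $z^*$. This gives
$$\psi_T(x)+\psi_T(u)-2\psi_T\Big(\frac{x+u}2\Big)\ge\|x-u\|-\frac{2R(T)}T .$$

Let $T_k=\lceil(4C2^k)^s\rceil$ for $k\ge0$. Then $R(T_k)/T_k\le2^{-k-2}$ and $R(T_k)=O(2^{k(s-1)})$. Hence $\psi=\sum_k2^{-k(q-1)}\psi_{T_k}$ is bounded on $B_X$ in terms of $C,s,q$. If $2^{-k}<\|x-u\|\le2^{1-k}$, its $k$th term contributes at least $2^{-kq-1}\ge2^{-q-1}\|x-u\|^q$ to the left side of (2.3). The other terms contribute nonnegatively. Dividing $\psi$ by its bound completes the proof. ∎

We next describe the local oracle model of [16]. Fix positive integers $m_1,m_2,\dots$. A *deterministic local method* assigns to each continuous convex function $\theta$ on $X$ tuples $Q_t(\theta)\in X^{m_t}$, the queries of round $t\ge1$. It must satisfy $Q_t(\theta)=Q_t(\theta')$ whenever $\theta$ and $\theta'$ coincide near every point of $Q_1(\theta),\dots,Q_{t-1}(\theta)$. Such a method may use values, whole subdifferentials and derivatives of any order. Its outputs are counted among its queries.

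A *randomized* local method is a family of deterministic ones indexed by a random seed, each query being Borel measurable in the seed for fixed $\theta$. A method is *sequential* if all $m_t=1$.

**Lemma 2.4** *Let $\theta_0$ and $\theta_1\le\theta_2\le\dots\le\theta_T\le\theta$ be continuous convex functions, and fix a deterministic local method. Suppose that for each $t\le T$ we have $\theta=\theta_t$ near every point of $Q_t(\theta_{t-1})$. Then $Q_t(\theta)=Q_t(\theta_{t-1})$ for all $t\le T$.*

*Proof* Assume the conclusion for all $i<t$. Near each point of $Q_i(\theta)$, $i<t$, we have $\theta=\theta_i\le\theta_{t-1}\le\theta$. Locality gives the conclusion for $t$. ∎

For $\kappa\ge1$, let $\mathcal F_X(\kappa)$ be the class of 1-Lipschitz convex functions $\theta$ on $X$ for which some $\bar x\in B_X$ satisfies
$$\theta(\bar x)=0\quad\text{and}\quad\theta(x)\ge\|x-\bar x\|/\kappa\quad\forall x\in X .$$
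These are subsmooth instances of (OP) with a sharp minimum: take $f=\theta$, $\phi_y=0$ and $A=X$.

Define $N_X(\kappa,\varepsilon)$ as the least $T$ for which some sequential randomized local method has the following property. For each $\theta\in\mathcal F_X(\kappa)$, with probability at least $1/2$, one of its first $T$ queries satisfies $\theta(x)\le\varepsilon/\kappa$. This inequality certifies that $\|x-\bar x\|\le\varepsilon$. If no such $T$ exists, put $N_X(\kappa,\varepsilon)=\infty$.

## 3 Hidden sequences in a Banach space

The lower bounds in [9,23] use random functionals that are small at any point chosen in advance. In a general space we must let the distribution of each functional depend strongly on the earlier ones.

**Definition 3.1** A random sequence $\xi=(\xi_1,\dots,\xi_n)$ in $B_{X^*}$, taking finitely many values, is *$\delta$-hidden* if
$$\mathbb E\,|\langle\xi_j,h(\xi_1,\dots,\xi_{j-1})\rangle|\le\delta$$
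for every $j$ and every map $h$ with values in $B_X$. Its *margin* is the random number
$$m(\xi):=\min\{\|\zeta\|:\zeta\in\mathrm{co}\{\xi_1,\dots,\xi_n\}\}=\sup_{x\in B_X}\min_j\langle\xi_j,x\rangle .$$
We say that $X$ has property $H(n,\mu,\delta)$ if some $\delta$-hidden sequence of length $n$ has margin greater than $\mu$ for each of its values.

The two expressions for the margin agree by the minimax theorem. A fixed subsequence of a $\delta$-hidden sequence is $\delta$-hidden. Conditioning on an event of probability $p>0$ yields a $(\delta/p)$-hidden sequence.

Hidden sequences are a probabilistic analogue of the weak\*-null trees used for the Szlenk index (see [12]). The first step of the next proof follows the usual blocking argument for that index. The link with uniform convexity comes in the third step: a long block of a dyadic martingale is small at every vector chosen before the block begins, even when its norm is large.

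**Theorem 3.1** *Let $n\ge2$, $2<q<\infty$, $0<\mu<n^{-1/q}$ and $\delta_0>0$. There is $c>0$, depending only on these four numbers, such that every Banach space has property $H(n,\mu,\delta_0)$ or is $(q,c)$-convex.*

*Proof* Suppose that $X$ fails $H(n,\mu,\delta_0)$. Choose $2<s<s'<q$ with $\mu<\nu:=n^{-1/s}$. All constants below are independent of $X$. Every $\delta$-hidden sequence $\xi$ of length $n$ satisfies
$$\mathbb P(m(\xi)>\mu)\le\delta/\delta_0, \tag{3.1}$$
since otherwise conditioning on this event would give $H(n,\mu,\delta_0)$.

*Step 1.* We claim that for each $k\ge0$ there is $C_k$ such that, for all $\delta>0$, every $\delta$-hidden sequence of length $n^k$ satisfies
$$\mathbb P(m(\xi)>\nu^k)\le C_k\delta . \tag{3.2}$$
For $k=0$ take $C_0=0$. Assume (3.2) for $k$, and let $\xi$ be $\delta$-hidden of length $n^{k+1}$. Split it into $n^k$ consecutive blocks $(\xi_{i,1},\dots,\xi_{i,n})$.

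Let $\Lambda$ be a finite $(\nu-\mu)$-net, in the $\ell_1$ norm, of the unit simplex of $\mathbb R^n$. For a fixed $a=(a^i)\in\Lambda^{n^k}$, put
$$\zeta^a_i=\nu^{-1}\sum_{j}a^i_j\xi_{i,j}$$
if this vector lies in $B_{X^*}$, and $\zeta_i^a=0$ otherwise. Each $\zeta^a_i$ is a function of the $i$th block, so $\zeta^a$ is $(\delta/\nu)$-hidden.

If every block has margin at most $\mu$, there is an $a$ for which all the displayed vectors lie in $B_{X^*}$. For this $a$ we have $m(\xi)\le\nu\,m(\zeta^a)$. By (3.1), (3.2) and a union bound,
$$\mathbb P(m(\xi)>\nu^{k+1})\le n^k\delta/\delta_0+|\Lambda|^{n^k}C_k\delta/\nu .$$
This proves the claim.

*Step 2.* Let $\xi$ be $\delta$-hidden of arbitrary length $N$. Let $G$ be the event that, for every $k$ with $n^k\le N$, all subsequences of length $n^k$ have margin at most $\nu^k$. By (3.2), $\mathbb P(G^c)\le K_N\delta$ for a constant $K_N$.

Suppose that $G$ occurs, and let $x\in B_X$. If $n^k\le i<n^{k+1}$, the $i$th largest of the numbers $\langle\xi_j,x\rangle$ is at most $\nu^k\le(n/i)^{1/s}$. Since $s>2$,
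$$\sum_j[\langle\xi_j,x\rangle]_+^2\le C_*^2N^{1-2/s},\qquad C_*^2:=\frac{n^{2/s}}{1-2/s}.$$
By the Cauchy–Schwarz inequality, on $G$ we have
$$\Big\|\sum_ja_j\xi_j\Big\|\le C_*N^{1/2-1/s}\Big(\sum_ja_j^2\Big)^{1/2}\quad\text{simultaneously for all }a\in\mathbb R^N_+ . \tag{3.3}$$

*Step 3.* Since $C_*$ does not depend on $N$, we can fix $N\ge2$ with
$$2(C_*N^{1-1/s}+1)\le N^{\gamma},\qquad\gamma:=1-1/s'>1/2 .$$
Then fix $B\ge1$ with $K_N/B\le N^{-2}$. Given $T$ and a dyadic martingale $M$, define for $j=1,\dots,N$
$$D_j=M_{jT}-M_{(j-1)T},\qquad a_j=\max\{\|D_j\|,B\sqrt T\},\qquad\xi_j=D_j/a_j .$$
If $h\in B_X$ depends only on the first $(j-1)T$ signs, orthogonality of scalar martingale differences gives $\mathbb E\langle D_j,h\rangle^2\le T$. Hence $\xi$ is $(1/B)$-hidden, and $\mathbb P(G^c)\le N^{-2}$.

Lemma 2.2, applied conditionally on the earlier signs, gives $\mathbb Ea_j^2\le\sigma^2$ with $\sigma:=2R(T)+(B+2)\sqrt T$. Now $M_{NT}=\sum_ja_j\xi_j$. We use (3.3) on $G$, and the bound $\|M_{NT}\|\le\sqrt N(\sum_j a_j^2)^{1/2}$ on $G^c$. This yields
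$$\mathbb E\|M_{NT}\|\le C_*N^{1-1/s}\sigma+\mathbb P(G^c)^{1/2}N\sigma\le\tfrac12N^\gamma\sigma .$$
Consequently
$$R(NT)\le N^\gamma\big(R(T)+(B+2)\sqrt T\big).$$
The numbers $u_k=N^{-k\gamma}R(N^k)$ thus satisfy $u_0\le1$ and $u_{k+1}\le u_k+(B+2)N^{-k(\gamma-1/2)}$, so they are bounded. As $R$ is nondecreasing, $R(T)\le CT^{1-1/s'}$ for all $T$, with $C$ independent of $X$. Lemma 2.3 shows that $X$ is $(q,c)$-convex. ∎

**Corollary 3.1** *If $X$ is infinite dimensional, it has property $H(n,\mu,\delta)$ for all $n\ge1$, $\delta>0$ and $0<\mu<n^{-1/q_X}$, where $n^{-1/\infty}=1$.*

*Proof* If $n\ge2$ and $q_X>2$, choose $q\in(2,q_X)$ with $\mu<n^{-1/q}$ and apply Theorem 3.1.

Otherwise $\mu<n^{-1/2}$. Choose $\lambda\in(\mu\sqrt n,1)$ and an integer $J\ge\delta^{-2}$. By Dvoretzky's theorem [11], every normed space of sufficiently large dimension, in particular $X^*$, contains vectors $e_1,\dots,e_{nJ}$ with
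$$\lambda\|a\|_2\le\Big\|\sum_i a_ie_i\Big\|\le\|a\|_2\quad\forall a\in\mathbb R^{nJ}.$$
Split them into $n$ groups of size $J$, and draw $\xi_j$ uniformly from the $j$th group, independently. Since $\sum_i\langle e_i,x\rangle^2\le1$ for $x\in B_X$, this sequence is $J^{-1/2}$-hidden. Its margin is at least $\lambda/\sqrt n>\mu$. ∎

To chain hidden sequences, we need directions that leave earlier functionals unchanged.

**Lemma 3.1** *Let $E\subset X^*$ be a subspace of dimension at most $d$. Suppose that $X$ has property $H(n,\mu,\delta)$ with $\delta\le\mu/(16n9^d)$. Then there is a $2\delta$-hidden sequence $\xi$ of length $n$ such that, for each of its values, some $v\in B_X$ is annihilated by $E$ and satisfies $\langle\xi_j,v\rangle\ge\mu/4$ for all $j$.*

*Proof* The case $E=\{0\}$ is immediate. Otherwise take a $\frac14$-net of the unit sphere of $E$ with at most $9^d$ points. For each of them choose a vector of $B_X$ at which it is at least $3/4$. The resulting set $P$ satisfies $\max_{x\in P}\langle e,x\rangle\ge\|e\|/2$ for all $e\in E$.

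Take a sequence witnessing $H(n,\mu,\delta)$. By Markov's inequality, the event that $|\langle\xi_j,x\rangle|\le\mu/8$ for all $j$ and all $x\in P$ has probability at least $1/2$. Condition on it. For $\zeta\in\mathrm{co}\{\xi_1,\dots,\xi_n\}$ and $e\in E$ we then have $\|e\|\le2\|\zeta-e\|+\mu/4$, and so
$$\mu<\|\zeta\|\le3\|\zeta-e\|+\mu/4 .$$
Thus $d(\zeta,E)\ge\mu/4$, and the inequality is strict because the distance is attained. This distance is the norm of the restriction of $\zeta$ to the subspace annihilated by $E$. The minimax theorem on the unit ball of that subspace gives $v$. ∎

## 4 Complexity of the infinite optimization problem

We first prove the upper bound, under the following hypothesis.

**Condition SL** *The function $f$, the family $\{\phi_y\}$ and the set $A$ are subsmooth at $\bar x$, and $f$ and all $\phi_y$ are Lipschitz with a common constant on a common neighborhood of $\bar x$.*

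**Lemma 4.1** *Under Condition SL, for each $\varepsilon>0$ there is $\delta>0$ such that*
$$\theta(x)\le\langle x^*,x-u\rangle+\varepsilon\|x-u\| \tag{4.1}$$
*whenever $x\in B(\bar x,\delta)$, $x^*\in\partial\theta(x)$ and $u\in S\cap B(\bar x,\delta)$.*

*Proof* Let $\varepsilon_0=\min\{\varepsilon/20,1/4\}$. Choose $\delta$ so that the Lipschitz condition, and (2.1) and (2.2) with $\varepsilon_0$, hold on $B(\bar x,9\delta)$. Put $x_t=x+t(u-x)$ for $0<t<1$.

Let $g$ be $f$ or some $\phi_y$. Apply (2.1) with a subgradient of $g$ at $x_t$, once to $x$ and once to $u$. Combining the two inequalities gives
$$g(x_t)\le(1-t)g(x)+tg(u)+2\varepsilon_0t\|u-x\| .$$
Taking suprema, the same holds for $g=[\Phi]_+$.

Next let $a\in A$ with $\|x-a\|\le\|x-u\|$, and put $b=a+t(u-a)$. Both points lie in $B(\bar x,3\delta)$. If $b\notin A$, take $v,v^*$ from Lemma 2.1. Then $v\in B(\bar x,9\delta)$, and (2.2) gives
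$$\tfrac12\|b-v\|\le\varepsilon_0\big((1-t)\|a-v\|+t\|u-v\|\big)\le\varepsilon_0\big(\|b-v\|+2t\|u-a\|\big).$$
Hence $d(b,A)\le8\varepsilon_0t\|u-a\|\le16\varepsilon_0t\|u-x\|$, which also holds if $b\in A$. Since $\|x_t-b\|=(1-t)\|x-a\|$, taking the infimum over $a$ yields
$$d(x_t,A)\le(1-t)d(x,A)+16\varepsilon_0t\|u-x\| .$$

Adding the estimates and using $\theta(u)=0$, we get $\theta(x_t)\le(1-t)\theta(x)+\varepsilon t\|u-x\|$ for all $x\in B(\bar x,\delta)$. As $\theta$ is Lipschitz, it follows that $\theta^\circ(x;u-x)\le-\theta(x)+\varepsilon\|u-x\|$. This implies (4.1). ∎

Suppose that $X$ is $(q,c)$-convex, with $\psi$ as in (2.3). We use mirror descent [16] in its dual averaging form [15]. Given $T$, put $\sigma=(cT)^{-1/q}$ and $\lambda=c\sigma^{q-1}$. For successively supplied $g_1,\dots,g_T\in B_{X^*}$, let $w_t$ minimize over $B_X$ the function
$$F_{t-1}(w):=\psi(w)+\lambda\sum_{i<t}\langle g_i,w-w_i\rangle . \tag{4.2}$$
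The minimizer exists because $X$ is reflexive. The following estimate is standard.

**Lemma 4.2** *For every $w\in B_X$ there is $t\le T$ with $\langle g_t,w_t-w\rangle\le2(cT)^{-1/q}$.*

*Proof* By (2.3) and minimality, $F_{t-1}(w)\ge F_{t-1}(w_t)+c\|w-w_t\|^q$ on $B_X$. Since $c\Delta^q-\lambda\Delta\ge-\lambda\sigma$ for $\Delta\ge0$, we obtain $\min F_t\ge\min F_{t-1}-\lambda\sigma$. Thus $F_T(w)\ge-T\lambda\sigma$, and so
$$\frac1T\sum_{t\le T}\langle g_t,w_t-w\rangle\le\sigma+\frac1{\lambda T}=2\sigma. \qquad ∎$$

The restarted method takes as input $z_0\in X$, $r>0$ and $\kappa\ge1$. Put $T=\lceil(10\kappa)^q/c\rceil$ and $r_k=2^{-k}r$. Stage $k\ge0$ runs (4.2) afresh for $T$ steps. At step $t$ it queries $x_t=z_k+r_kw_t$, takes any $x_t^*\in\partial\theta(x_t)$, and sets $g_t=x_t^*/\|x_t^*\|$, or $g_t=0$ if $x_t^*=0$. The next center $z_{k+1}$ is a point of least value among $x_1,\dots,x_T$. The optimal value $f(\bar x)$ is not needed.

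**Theorem 4.1** *Let $X$ be $(q,c)$-convex. Suppose that Condition SL and (WM) hold, that $\theta$ is $L$-Lipschitz near $\bar x$, and that $\kappa\ge\max\{1,L/\eta\}$. Then there is $\delta>0$ such that, whenever $\|z_0-\bar x\|<r\le\delta/3$, the points $z_k$ converge to some $z\in S$ and*
$$\theta(z_k)<\eta r2^{-k},\qquad\|z_k-z\|\le2r2^{-k}\qquad\forall k\ge1 .$$
*Each stage uses $\lceil(10\kappa)^q/c\rceil$ queries. For $\theta\in\mathcal F_X(\kappa)$ one may take $\eta=1/\kappa$ and $\delta=\infty$.*

*Proof* Choose $\delta$ so that (WM), the Lipschitz bound, and (4.1) with $\varepsilon=\eta/10$ hold on $B(\bar x,\delta)$. For $\theta\in\mathcal F_X(\kappa)$ they hold everywhere. Since $\|z_{k+1}-z_k\|\le r_k$, all the balls $z_k+r_kB_X$ lie in $B(\bar x,\delta)$.

Suppose that $d(z_k,S)<r_k$, as is true for $k=0$. Choose $w\in B_X$ with $u=z_k+r_kw\in S$. By Lemma 4.2, some $t$ satisfies $\langle x_t^*,x_t-u\rangle\le Lr_k/(5\kappa)\le\eta r_k/5$. Then (4.1) gives
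$$\theta(z_{k+1})\le\theta(x_t)\le\tfrac25\eta r_k<\eta r_{k+1}.$$
By (WM), $d(z_{k+1},S)<r_{k+1}$, and the induction continues. The sequence $(z_k)$ is Cauchy, and its limit $z$ satisfies $\|z_k-z\|\le2r_k$. Finally, $z\in S$ because $S$ is closed near $\bar x$. ∎

We turn to lower bounds. Within a stage we use a maximum with staggered constants, as in [16]. Norm terms with moving centers make the minimum sharp without revealing its position.

**Proposition 4.1** *Let $\kappa>64$, $0<\beta<1$ and $K\in\mathbb N\cup\{\infty\}$. Let $(n_k)_{0\le k<K}$ and $(m_t)$ be positive integers. There are numbers $\delta_k>0$, depending only on these data, with the following property.*

*Suppose that $X$ has $H(n_k,64/\kappa,\delta_k)$ for all $k<K$. Then for every randomized local method with $m_t$ queries in round $t$ there is $\theta\in\mathcal F_X(\kappa)$ such that, with probability at least $1-\beta$,*
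$$\theta(x)>2^{-k}/\kappa\quad\text{for all }k<K\text{ and all queries }x\text{ of rounds }t\le n_0+\dots+n_k. \tag{4.3}$$

*Proof* Put $\eta=2/\kappa<1/32$ and $\mu=32\eta=64/\kappa$. Enumerate the pairs $(k,j)$ with $0\le k<K$ and $1\le j\le n_k$ lexicographically, as $(k(i),j(i))$ for $i$ in an initial segment $I$ of the positive integers. Define
$$\gamma_i=\frac{2^{-k(i)}}{n_{k(i)}},\qquad\tau_i=\frac\eta4\min\{\gamma_l:l\in I,\ l\le i+1\}.$$
The sequence $(\tau_i)$ is nonincreasing. With $d_k=n_0+\dots+n_{k-1}$, choose $\delta_k\le\mu/(16n_k9^{d_k})$ so small that
$$\sum_{i\in I}10(m_1+\dots+m_i)\,\delta_{k(i)}/\tau_i\le\beta. \tag{4.4}$$

*Step 1: a random instance.* Generate functionals $\xi_i$ one stage at a time. Conditionally on the stages before $k$, apply Lemma 3.1 with $E$ the span of the functionals already drawn. This gives a conditionally $2\delta_k$-hidden sequence $(\xi_i)_{k(i)=k}$ and a vector $v_k\in B_X$, determined by the stages up to $k$, such that
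$$\langle\xi_i,v_k\rangle\ge\mu/4\ \text{ if }k(i)=k,\qquad\langle\xi_i,v_k\rangle=0\ \text{ if }k(i)<k. \tag{4.5}$$
Let $z_k=\sum_{l<k}2^{-l-1}v_l$ and $\bar x=\sum_{l<K}2^{-l-1}v_l$. These points lie in $B_X$, and $\|\bar x-z_k\|\le2^{-k}$. For $i\in I$, with $k=k(i)$, put
$$\pi_i(x)=\|x-z_k\|+2^{-k}\Big(3-\frac{j(i)}{n_k}\Big),\qquad\ell_i(x)=\langle\xi_i,x-z_k\rangle,\qquad p_i=\eta\pi_i-\ell_i .$$
Also put $p_0(x)=2\|x\|-2$ and $p_\infty(x)=\eta\|x-\bar x\|$. Define
$$\theta=\tfrac12\sup\{p_i:i\in I\cup\{0,\infty\}\},\qquad\theta_t=\tfrac12\max_{0\le i\le t}p_i .$$
These functions are convex and 1-Lipschitz, and $\theta_t$ depends only on $\xi_1,\dots,\xi_t$.

By (4.5), $\ell_i(\bar x)\ge2^{-k}\mu/8=4\eta2^{-k}\ge\eta\pi_i(\bar x)$. Hence $\theta(\bar x)=0$. Since $\theta\ge p_\infty/2$, we have $\theta\in\mathcal F_X(\kappa)$.

*Step 2: what a query reveals.* For all $x$ and all indices in $I$,
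$$\pi_{i+1}(x)\le\pi_i(x)-\gamma_{i+1},\qquad\|x-\bar x\|\le\pi_i(x)-\gamma_i . \tag{4.6}$$
The first inequality is an equality within a stage. Between stages it follows from $\|z_{k+1}-z_k\|\le2^{-k-1}$. The second follows from $\|\bar x-z_k\|\le2^{-k}$.

For $t\in I$, call $x$ *$t$-blind* if $\|x\|\ge4$, or if $|\ell_i(x)|\le\tau_i$ for all $i\in I$ with $i\ge t$. We claim that at such a point
$$\theta=\theta_t\text{ near }x\qquad\text{and}\qquad\theta(x)>2^{-k(t)}/\kappa. \tag{4.7}$$

If $\|x\|\ge4$, then $p_0(x)\ge6$ and, for all $i\ne0$,
$$p_i(x)\le(1+\eta)(\|x\|+1)+3\eta\le p_0(x)-\tfrac34 .$$
In the other case, (4.6) gives, for every $i>t$ including $i=\infty$,
$$p_i(x)\le\eta\pi_t(x)-3\tau_t\le p_t(x)-2\tau_t .$$
Moreover $p_t(x)\ge2\eta2^{-k(t)}-\tau_t>\eta2^{-k(t)}$. In both cases the gap is uniform in $i$, and all $p_i$ are 2-Lipschitz. This proves (4.7).

*Step 3: all queries are blind.* Fix the seed of the method, and let $x$ be one of the points of $Q_t(\theta_{t-1})$. For $i\ge t$, the vector $x-z_{k(i)}$ is a function of $\xi_1,\dots,\xi_{i-1}$. Its norm is at most 5 when $\|x\|<4$. The conditional hidden property and Markov's inequality give
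$$\mathbb P\big(\|x\|<4,\ |\ell_i(x)|>\tau_i\big)\le10\delta_{k(i)}/\tau_i .$$
By (4.4), with probability at least $1-\beta$, every point of $Q_t(\theta_{t-1})$ is $t$-blind for every $t\in I$. On this event, (4.7) and Lemma 2.4 show that these points are the actual queries on $\theta$. Hence (4.3) holds.

The event is jointly measurable in the seed and $(\xi_i)$, because each initial segment of $(\xi_i)$ takes finitely many values. By Fubini's theorem, for some value of $(\xi_i)$ it has probability at least $1-\beta$ over the seed. The corresponding $\theta$ is the required function. ∎

**Theorem 4.2** *Let $X$ be infinite dimensional, $\kappa>64$ and $0<\beta<1$. Fix a randomized local method with any prescribed numbers $m_t$ of queries per round.*

(i) *If $1\le n<(\kappa/64)^{q_X}$ is an integer, there is $\theta\in\mathcal F_X(\kappa)$ such that, with probability at least $1-\beta$, every query $x$ of every round $t$ satisfies*
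$$\|x-\bar x\|\ge\theta(x)>\kappa^{-1}2^{-\lfloor(t-1)/n\rfloor}.$$

(ii) *If $X$ is not superreflexive and $\varepsilon_t\to0$ with $0<\varepsilon_t\le1$, there is $\theta\in\mathcal F_X(\kappa)$ such that, with probability at least $1-\beta$, every query $x$ of every round $t$ satisfies $\|x-\bar x\|\ge\theta(x)>\varepsilon_t/\kappa$.*

*Proof* By Corollary 3.1, Proposition 4.1 applies with $K=\infty$ whenever $n_k<(\kappa/64)^{q_X}$ for all $k$. For (i), take $n_k=n$. In (ii) we have $q_X=\infty$, so the $n_k$ are unrestricted. Choose them so that $\varepsilon_t\le2^{-k-1}$ for all $t>n_0+\dots+n_k$. ∎

In particular, (i) with $n=1$ rules out a guarantee of superlinear convergence in every infinite dimensional space.

**Corollary 4.1** *Let $X$ be infinite dimensional, $\kappa>128$ and $0<\varepsilon<1$. Then*
$$N_X(\kappa,\varepsilon)\ge(\kappa/128)^{q_X}\log_2(1/\varepsilon).$$
*If $X$ is $(q,c)$-convex, then*
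$$N_X(\kappa,\varepsilon)\le\lceil(10\kappa)^q/c\rceil\,\lceil\log_2(2/\varepsilon)\rceil .$$
*Consequently $\log N_X(\kappa,\varepsilon)/\log\kappa\to q_X$ as $\kappa\to\infty$. Moreover, $X$ is superreflexive if and only if some local method converges R-linearly on every member of $\mathcal F_X(\kappa)$, even when the rate is allowed to depend on the member.*

*Proof* If $q_X<\infty$, there is an integer $n$ with $(\kappa/128)^{q_X}\le n<(\kappa/64)^{q_X}$. If $q_X=\infty$, let $n$ be arbitrary. By Theorem 4.2(i) with $\beta=1/4$, the first $n(\lfloor\log_2(1/\varepsilon)\rfloor+1)$ queries do not suffice. This proves the lower bound. The upper bound is Theorem 4.1 with $z_0=0$ and $r=2$. The last assertion follows from Theorem 4.1 and from Theorem 4.2(ii) with $\varepsilon_t=1/t$. ∎

A single hidden sequence settles the exponent in the classical problem without sharpness.

**Theorem 4.3** *Let $X$ be infinite dimensional, $n\ge1$, $0<\mu<n^{-1/q_X}$ and $0<\beta<1$. For every randomized local method with queries in $B_X$, there is a 1-Lipschitz convex function $\theta$ such that, with probability at least $1-\beta$, all queries $x$ of the first $n$ rounds satisfy*
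$$\theta(x)-\inf_{B_X}\theta\ge\mu .$$
*If $X$ is $(q,c)$-convex, then for every 1-Lipschitz convex function the best of $n$ mirror descent queries has error at most $2(cn)^{-1/q}$.*

*Proof* Choose $\mu'\in(\mu,n^{-1/q_X})$ and put $\tau=(\mu'-\mu)/(3n+1)$. By Corollary 3.1 there is a $\delta$-hidden sequence of length $n$ and margin greater than $\mu'$, with $n(m_1+\dots+m_n)\delta/\tau\le\beta$. Put
$$\theta_0=0,\qquad\theta_t(x)=\max_{1\le i\le t}\{-\langle\xi_i,x\rangle-3i\tau\},\qquad\theta=\theta_n .$$
Then $\inf_{B_X}\theta\le-\mu'$. If $|\langle\xi_i,x\rangle|\le\tau$ for all $i\ge t$, then $\theta=\theta_t$ near $x$ and $\theta(x)\ge-(3n+1)\tau$.

For each fixed seed, Markov's inequality shows that, with probability at least $1-\beta$, this condition holds for all $t\le n$ at all points of $Q_t(\theta_{t-1})$. Lemma 2.4 and Fubini's theorem complete the lower bound as before. The upper bound is Lemma 4.2 with $g_t\in\partial\theta(w_t)$. ∎

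## 5 Complexity of the semi-infinite optimization problem

When $X$ is finite dimensional, (OP) is a semi-infinite problem. Such problems often come in families of growing dimension, for example as discretizations of an infinite problem, and one wants rates that do not deteriorate with the dimension. The uniformity in Theorem 3.1 identifies the best exponent of such rates.

Let $\mathcal X$ be a family of finite dimensional normed spaces of unbounded dimension. Let $q_{\mathcal X}\in[2,\infty]$ be the infimum of those $q\ge2$ for which all members are $(q,c)$-convex with a common $c>0$. Put
$$N_{\mathcal X}(\kappa,\varepsilon)=\sup_{X\in\mathcal X}N_X(\kappa,\varepsilon).$$
A different method may be used for each member.

**Theorem 5.1** *For $\kappa>128$ and $0<\varepsilon<1$,*
$$N_{\mathcal X}(\kappa,\varepsilon)\ge(\kappa/128)^{q_{\mathcal X}}\log_2(1/\varepsilon).$$
*For each finite $q>q_{\mathcal X}$ there is $C$, depending only on $\mathcal X$ and $q$, such that $N_{\mathcal X}(\kappa,\varepsilon)\le C\kappa^q\log_2(2/\varepsilon)$. Moreover, in every member of $\mathcal X$, Theorem 4.1 holds with at most $C\kappa^q$ queries per stage.*

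*Proof* The upper bounds follow from Theorem 4.1, whose stage length depends only on $q$, $c$ and $\kappa$.

For the lower bound, let $1\le n<(\kappa/64)^{q_{\mathcal X}}$ be an integer, and put $\mu=64/\kappa$ and $K=\lfloor\log_2(1/\varepsilon)\rfloor+1$. Apply Proposition 4.1 with $n_k=n$, $m_t=1$ and $\beta=1/4$. Let $\delta$ be the least of the resulting numbers $\delta_0,\dots,\delta_{K-1}$. It does not depend on the space.

We claim that some $X\in\mathcal X$ has $H(n,\mu,\delta)$. If $n=1$ or $q_{\mathcal X}=2$, the Dvoretzky argument of Corollary 3.1 applies to any member of sufficiently large dimension. Otherwise choose $q\in(2,q_{\mathcal X})$ with $\mu<n^{-1/q}$. If no member had the property, Theorem 3.1 would make all members $(q,c)$-convex with a common $c$. This contradicts $q<q_{\mathcal X}$.

For this $X$, Proposition 4.1 gives $N_X(\kappa,\varepsilon)>nK$. Choosing $n$ as in Corollary 4.1 completes the proof. ∎

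*Remark* The instances in Proposition 4.1 can be written as linear systems in the format (OP). Let $Y$ consist of the pairs $y=(x^*,a)\in2B_{X^*}\times[-2,2]$ such that $\phi_y:=\langle x^*,\cdot\rangle+a\le\theta$, with the weak\* topology. Then $Y$ is compact and $(x,y)\mapsto\phi_y(x)$ is continuous. Expressing each norm in the $p_i$ as a maximum over $B_{X^*}$ shows that $\Phi=\theta$, so $\theta$ is the residual of (OP) with $f=0$ and $A=X$. The set of most violated constraints at $x$ is determined by $\theta(x)$ and $\partial\theta(x)$. Hence the lower bounds of Theorems 4.2 and 5.1 apply to methods that access a linear system only through a most violated constraint, selected from this set by a fixed rule.
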